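# A Square Law for the Fraction of Responders in a Semi-Supervised Two-Component Mixture Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only some patients benefit from a treatment, the treated responses can be modeled as a mixture of the control distribution and a shifted copy of it. Confidence intervals for the fraction of responders can be wide even when there is no doubt that the treatment works. If $n_0$ patients per group are needed to detect the effect, how many can be needed to rule out a wrong value of this fraction? We show that the answer is at most of order $n_0^2$, uniformly over all response densities, with no smoothness or moment conditions. The exact constant is $9/8$ times its normal-theory value, and it is attained by the density proportional to $\operatorname{sech}^3x$. We give a moment estimator that meets the corresponding variance bound without knowledge of the density, and a distribution-free confidence interval that obeys a square law in finite samples.

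## 1 Introduction

Let $X_1,\dots,X_m$ be control responses with cdf $F$, and let $Y_1,\dots,Y_n$ be treated responses with cdf

$$G(u)=(1-\theta)F(u)+\theta F(u-\delta).\tag{1}$$

All $N=m+n$ observations are independent. Here $\theta\in(0,1]$ is the fraction of responders, $\delta>0$ is their benefit, and $\Delta=\theta\delta$ is the average effect. The cdf $F$ is an unknown member of the class $\mathcal C$ of absolutely continuous cdfs. Jeske and Yao$^{1}$ proposed an estimator which, apart from truncation and a stabilizing term, is

$$\frac1{\hat\theta}=1+\frac{S_Y^2-S_X^2}{(\bar Y-\bar X)^2}.\tag{2}$$

Lubich, Jeske and Yao$^{2}$ derived its asymptotic variance and used it to build confidence intervals. In their simulations with $\theta=.5$, $\delta=\sigma_X$ and $m=n=500$, the average effect exceeds seven standard errors. Yet their asymptotic 95% interval for $\theta$ has average length between .48 and .63.

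This paper asks how large the gap between detecting the effect and learning $\theta$ can be, and which $F$ makes it largest. The variance of (2) cannot answer this, because it grows without bound with the kurtosis of $F$. Suppose $n_0$ patients per group are needed to rule out no effect, and $n_1$ to rule out a wrong fraction $\theta_1$, both at level $\alpha$ and power $1-\beta$. We prove that

$$n_1\le\Big(\frac98+o(1)\Big)\frac{n_0^2}{(z_\alpha+z_\beta)^2\,(1/\theta-1/\theta_1)^2}\qquad(n_0\to\infty),\tag{3}$$

uniformly in $F$ and $\delta$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. The constant $9/8$ cannot be lowered. For normal $F$, comparing means and then variances gives the same formula with $1$ in its place.

For a given smooth density, the exponent in (3) reflects the $n^{-1/4}$ rate for mixtures found by Chen.$^{3}$ The closest work is that of Gadat et al.,$^{4}$ who obtain optimal rates in model (1) for a known smooth density, with constants that depend on that density. Feller et al.$^{5}$ study weak separation in normal mixtures, and Ding et al.$^{6}$ construct randomization tests of a constant effect. To our knowledge, neither a comparison valid for all densities nor the worst-case constant has been given. The question is in the spirit of the Hodges–Lehmann bound for the Wilcoxon test.$^{7}$

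Section 2 gives two inequalities, and Section 3 makes (3) precise. Sections 4 and 5 construct estimators and confidence intervals. Sections 6 and 7 contain a summary and open questions. Proofs are in the appendices.

## 2 Preliminaries

Throughout, $G_1$ denotes the mixture (1) formed from the same $F$ and other parameters $(\theta_1,\delta_1)$, and

$$\kappa=|1/\theta-1/\theta_1|.$$

Lower-case letters denote the corresponding densities.

### 2.1 Identifiability

The parameters are determined by the first two moments of $F$ and $G$ when these exist.$^{1}$ The following quantitative statement needs no moments.

**Proposition 2.1.** *For every cdf $F$, continuous or not, all $\delta,\delta_1>0$ and all $0<\theta<\theta_1\le1$,*

$$\kappa\,\|F-G\|_\infty^2\le4\,\|G-G_1\|_\infty .$$

The proof adapts the semigroup proof of Landau's inequality by Kallman and Rota.$^{8}$

### 2.2 Moments and Information

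For a smooth function $\phi$ and small $\delta$,

$$E\phi(Y)-E\phi(X)\approx\Delta\,E\phi'(X)+\tfrac12\Lambda\,E\phi''(X),\qquad\Lambda=\theta\delta^2.\tag{4}$$

Since $1/\theta=\Lambda/\Delta^2$, the difficult quantity is $\Lambda$. Estimator (2) isolates it with $\phi(x)=(x-\mu_X)^2$. To describe the best choice of $\phi$, define $J=J(F)\in(0,\infty]$ by

$$\frac4J=\inf\big\{\operatorname{Var}\phi(X):\ \phi\in C_b^2,\ E\phi'(X)=0,\ E\phi''(X)=2\big\}.\tag{5}$$

Here $C_b^2$ is the space of bounded functions with two bounded continuous derivatives. Let $I=\int f'^2/f$ be the Fisher information for location, with $I=\infty$ if $f$ is not absolutely continuous.

**Proposition 2.2.** *For every $F\in\mathcal C$,*

$$J\ge\tfrac{16}{9}\,I^2.\tag{6}$$

*If $J<\infty$, then $f$ is continuously differentiable and $J=\min_c\int(f''-cf')^2/f$. In that case equality holds in (6) if and only if $f$ is, up to location and scale,*

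$$f_*(x)=\frac2\pi\operatorname{sech}^3x .$$

*If $F$ has a finite fourth central moment $\mu_4$, then also $4/J\le\mu_4-\sigma_X^4$.*

Thus $J$ is the information of the classical score test for heterogeneity.$^{9}$ For the larger quantity $\int f''^2/f$, Bobkov$^{10}$ gives the lower bound $I^2/3$, which integration by parts and Jensen's inequality raise to $4I^2/3$. Since $f_*$ is symmetric, $16/9$ is the sharp constant for that quantity too. Our proof uses identities familiar from the study of Fisher information along the heat flow,$^{11}$ and completes a square in the manner of Jüngel and Matthes.$^{12}$

Propositions 2.1 and 2.2 are proved in Appendix A.

## 3 Sample Sizes

Proposition 2.2 concerns a fixed density and an infinitesimal shift. A bound over all $F$ must also cover densities with jumps, gaps or oscillations on the scale of $\delta$, where expansion (4) is of no help. The next result shows that these do not change the constant. Write $H(a,b)=\|\sqrt a-\sqrt b\|_2$ for the Hellinger distance.

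**Proposition 3.1.** *Fix $\theta\ne\theta_1$ in $(0,1]$. Then*

$$\lim_{\varepsilon\downarrow0}\ \inf\left\{\frac{H(g,g_1)}{H(f,g)^2}:\ F\in\mathcal C,\ \ \delta,\delta_1>0,\ \ H(f,g)\le\varepsilon\right\}=\frac43\,\kappa .$$

Now take $m=n$, fix $\alpha,\beta\in(0,1/2)$, and put $\zeta=z_\alpha+z_\beta$. A *rival* is another pair of control and treatment distributions. We say that $n$ *excludes* a rival if some test rejects with probability at most $\alpha$ under the rival and at least $1-\beta$ under $(F,G)$. Define:

- $n_0$, the least $n$ that excludes each no-effect rival $(F_1,F_1)$ with $F_1\in\mathcal C$;
- $n_1$, the least $n$ that excludes each rival generated by $(F_1,\theta_1,\delta_1)$ in model (1), with $F_1\in\mathcal C$ and $\delta_1>0$.

Rivals may therefore change the control distribution. The test may depend on the pair being compared; Sections 4 and 5 treat procedures that use only the data.

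**Proposition 3.2.** *Fix $\theta\ne\theta_1$ in $(0,1]$. Then*

$$\lim_{M\to\infty}\ \sup\left\{\frac{n_1}{n_0^2}:\ F\in\mathcal C,\ \delta>0,\ n_0\ge M\right\}=\frac{9}{8\kappa^2\zeta^2}.$$

*The ratio $n_1/n_0^2$ tends to this value when $f=f_*$ and $\delta\to0$.*

For example, suppose half of the patients respond and the claim to be refuted is that all of them do. With $\alpha=.025$ and power $.8$, the limiting bound is $n_1\le0.143\,n_0^2$. At $n_0=200$ this formula gives about 5,700 patients per group.

Propositions 3.1 and 3.2 are proved in Appendix B.

## 4 Consistency and Asymptotic Normality

At $f_*$ we have $f'/f=-3\tanh x$ and $f''/f=12\tanh^2x-3$. This suggests applying the method of moments to $\tanh X$. To adapt to other densities we let the number of moments grow, a device used by Newey$^{13}$ in regression.

Let $k=\lceil\log N\rceil$ and $\psi=(\tanh,\tanh^2,\dots,\tanh^k)^\top$. Any fixed origin and unit for the responses may be used. Let $\bar\psi_X$ and $\bar\psi_Y$ be the two sample means of $\psi$. Let $\hat\Gamma$ be the $k\times2$ matrix of control-sample means of $(\psi',\psi''/2)$. Let $\hat\Sigma$ be the control-sample covariance matrix of $\psi$ plus $k^{-1}$ times the identity. Generalized least squares in (4) gives

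$$\hat\Omega=(\hat\Gamma^\top\hat\Sigma^{-1}\hat\Gamma)^{-1},\qquad(\tilde\Delta,\tilde\Lambda)^\top=\hat\Omega\,\hat\Gamma^\top\hat\Sigma^{-1}(\bar\psi_Y-\bar\psi_X).$$

We set $1/\tilde\theta=\tilde\Lambda/\tilde\Delta^2$ and $\tilde\delta=\tilde\Lambda/\tilde\Delta$.

To describe poorly separated components, fix $F$ and $\theta$ and let $\delta$ vary with $N$ so that

$$\sqrt N\,\delta\to\infty,\qquad\delta=O(N^{-1/5}),\qquad m/N\to\text{a limit in }(0,1).\tag{7}$$

This range includes the critical order $\delta\asymp N^{-1/4}$. Put $\nu=mn/N$.

**Proposition 4.1.** *For every $F\in\mathcal C$, under (7), $\hat\Omega_{22}\overset p\to4/J$ and*

$$\sqrt\nu\,\Delta^2\Big(\frac1{\tilde\theta}-\frac1\theta\Big)\to N\Big(0,\frac4J\Big),\qquad\sqrt\nu\,\Delta\,(\tilde\delta-\delta)\to N\Big(0,\frac4J\Big).$$

*The limits are degenerate when $J=\infty$. In particular, $\tilde\theta$ is consistent if also $N\delta^4\to\infty$.*

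The proof is in Appendix C. By (6) and the Cramér–Rao inequality $I\ge\sigma_X^{-2}$,

$$\frac4J\le\frac{9}{4I^2}\le\frac98\cdot2\sigma_X^4.\tag{8}$$

As $\delta\to0$, the variance formulas of Lubich et al.$^{2}$ reduce to those of Proposition 4.1 with $\mu_4-\sigma_X^4$ in place of $4/J$. For normal data this is $2\sigma_X^4$. So the new limiting variance is never larger than theirs, and it is at most 12.5% above the normal-theory value whatever the kurtosis.

## 5 Confidence Intervals

Proposition 4.1 suggests the intervals

$$CI(1/\theta)=\frac1{\tilde\theta}\pm z_{\alpha/2}\frac{(\hat\Omega_{22}/\nu)^{1/2}}{\tilde\Delta^2},\qquad CI(\delta)=\tilde\delta\pm z_{\alpha/2}\frac{(\hat\Omega_{22}/\nu)^{1/2}}{|\tilde\Delta|}.$$

An interval for $\theta$ is obtained by intersecting the first with $[1,\infty)$ and taking reciprocals.

**Proposition 5.1.** *For every $F\in\mathcal C$, under (7), both intervals have asymptotic coverage at least $1-\alpha$. The coverage tends to $1-\alpha$ if $J<\infty$.*

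| $F$ | $J/I^2$ | $J(\mu_4-\sigma_X^4)/4$ |
|---|---|---|
| $\operatorname{sech}^3$ | $16/9$ | 1.38 |
| Logistic | $9/5$ | 1.73 |
| Student $t_5$ | $28/15$ | 5.83 |
| Normal | $2$ | 1 |
| Laplace | $\infty$ | $\infty$ |

*Table 1: The information ratio in (6), and the limiting variance of (2) divided by that of $1/\tilde\theta$. Entries are computed from Proposition 2.2, not simulated.*

Table 1 shows that the logistic distribution is within a factor $81/80$ of the worst case. The Laplace distribution gave the longest asymptotic intervals in the simulations of Lubich et al. Because of the corner in its density, it is in this limit the easiest of their three cases.

A square law also holds without any asymptotics. Let $F_m$ and $G_n$ be the empirical cdfs and $D=\|F_m-G_n\|_\infty$ the Smirnov statistic. Put

$$r=\sqrt{\tfrac12\log(4/\alpha)}\,\big(m^{-1/2}+n^{-1/2}\big).$$

Let $CI_{\rm df}$ be the smallest interval containing all values $1/\vartheta$, $\vartheta\in(0,1]$, for which some $d>0$ satisfies

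$$\|G_n-(1-\vartheta)F_m-\vartheta F_m(\cdot-d)\|_\infty\le r.$$

**Proposition 5.2.** *For all $F,\theta,\delta,m,n$, the interval $CI_{\rm df}$ covers $1/\theta$ with probability at least $1-\alpha$. Whenever $D>r$, its length is at most $8r/(D-r)^2$.*

With $m=n$, the Smirnov test detects the effect once $n\gg\|F-G\|_\infty^{-2}$. The interval $CI_{\rm df}$ shrinks to a point once $n$ is much larger than the square of that number, uniformly in all parameters. Both propositions are proved in Appendix C.

## 6 Summary

Ruling out a wrong fraction of responders takes at most of the order of the square of the sample size needed to detect the treatment effect. This holds uniformly over all response densities. The worst case is the $\operatorname{sech}^3$ density, which costs one eighth more than normal theory predicts. For each fixed unknown density, moments of $\tanh X$ give intervals whose limiting variance respects the same bound.

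## 7 Future Work

Propositions 4.1 and 5.1 are pointwise in $F$ and concern small shifts, and we have not studied their accuracy in moderate samples. Proposition 5.2 is uniform but has a conservative constant. It would be useful to know whether one procedure attains the constant $9/8$ uniformly over a class such as the unimodal densities. The least favorable density when responders have several effect sizes is also open.

## Appendix A: Proofs of Propositions 2.1 and 2.2

**Notation.** Suppose $\theta<\theta_1$. Let $S$ and $T$ be the translations $S\phi=\phi(\cdot-\delta)$ and $T\phi=\phi(\cdot-\delta_1)$. Put $p=\theta/\theta_1$, $q=1-p$ and $Q=q+pS$. Then

$$G-G_1=\theta_1(Q-T)F,\qquad\kappa=\theta_1pq/\theta^2.\tag{9}$$

Put $U=T^{-1}$, $V=T^{-1}S$ and $R=T^{-1}Q=qU+pV$. Let $\xi_1,\xi_2$ be independent Poisson variables with means $qt$ and $pt$, and define

$$K_t=e^{t(R-1)}=E\big[U^{\xi_1}V^{\xi_2}\big].$$

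This operator is convolution with a probability distribution. Shifting the index in the Poisson sums gives

$$UK_t=E\Big[\frac{\xi_1}{qt}U^{\xi_1}V^{\xi_2}\Big],\qquad VK_t=E\Big[\frac{\xi_2}{pt}U^{\xi_1}V^{\xi_2}\Big].\tag{10}$$

**Proof of Proposition 2.1.** The operator $(U-V)K_t$ annihilates constants. By (10), its norm on bounded functions is at most

$$E\Big|\frac{\xi_1}{qt}-\frac{\xi_2}{pt}\Big|\le(pqt)^{-1/2}.$$

Let $\varepsilon=\|(R-1)F\|_\infty=\|G-G_1\|_\infty/\theta_1$. Apply $U-V$ to the identity $F=K_tF-\int_0^tK_s(R-1)F\,ds$. Since $\|F-\frac12\|_\infty\le\frac12$,

$$\frac{\|F-G\|_\infty}{\theta}=\|(U-V)F\|_\infty\le\frac1{\sqrt{pq}}\Big(\frac1{2\sqrt t}+2\varepsilon\sqrt t\Big).$$

The infimum of the right side over $t$ is $2\sqrt{\varepsilon/(pq)}$. Square and use (9). ∎

The following lemma produces the sharp constant both here and in Appendix B.

**Lemma A.1.** *Suppose $A\ge1$, $B\ge0$,*

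$$A+\tfrac53B\ge\tfrac{64}9,\qquad A+\tfrac13B\le2\tau\sqrt{A-1}.$$

*Then $\tau\ge4/3$. If $\tau=4/3$, the first inequality is an equality.*

*Proof.* The second inequality forces $A>1$. The first, followed by the arithmetic–geometric mean inequality, gives

$$A+\tfrac13B\ge\tfrac45(A-1)+\tfrac{20}9\ge\tfrac83\sqrt{A-1}.$$

Both claims follow. ∎

**Proof of Proposition 2.2.** Expectations are under $F$. The functionals $E\phi'$ and $E\phi''$ are linearly independent on $C_b^2$, as one sees from $\phi=e^{itx}$ with small $t$. So the constraints in (5) can be met. Moreover, a sequence that meets them in the limit can be made to meet them exactly by adding vanishing multiples of two fixed functions. Applying this to smooth truncations of $(x-\mu_X)^2$ gives $4/J\le\mu_4-\sigma_X^4$. For the remaining claims we may assume $J<\infty$.

*Regularity.* On the subspace $\{E\phi'=0\}$, $J$ is the best constant in $(E\phi'')^2\le J\operatorname{Var}\phi$. The Riesz theorem gives a function $\ell$ with $E\ell=0$ and $E\ell^2=J$ such that $E\phi''=E\ell\phi$ on that subspace. Hence, for some $c$, we have $E\phi''+cE\phi'=E\ell\phi$ for all $\phi\in C_b^2$. In the sense of distributions,

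$$f''-cf'=\ell f .$$

Thus $f+cf'-f''$ is integrable. This differential operator has a two-sided exponential Green function, which is integrable together with its derivative. It follows that $f'\in L^1$, and then $f''\in L^1$. So $f$ and $f'$ are absolutely continuous, bounded, and vanish at infinity. Also $f'=0$ wherever $f=0$.

On $\{f>0\}$ put $\rho=f'/f$ and $\lambda=f''/f=\ell+c\rho$. For $\varepsilon>0$, the integral $b_\varepsilon=\int f'^4/(f+\varepsilon)^3$ is finite. Integrating the derivative of $f'^3/(f+\varepsilon)^2$ and using Hölder's inequality gives

$$2b_\varepsilon=3\int\frac{f'^2f''}{(f+\varepsilon)^2}\le3\sqrt{Jb_\varepsilon}+3|c|\,\|f'\|_1^{1/3}\,b_\varepsilon^{2/3}.$$

So $b_\varepsilon$ is bounded as $\varepsilon\to0$. Therefore $E\rho^4<\infty$, $I=E\rho^2<\infty$ and $E\lambda^2<\infty$. Let $\varepsilon\to0$ in this identity, and in the one obtained in the same way from $f'^2/(f+\varepsilon)$. Dominated convergence gives

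$$3E\rho^2\lambda=2E\rho^4,\qquad2E\rho\lambda=E\rho^3.\tag{11}$$

We also have $E\rho=E\lambda=0$.

If $E\phi'=0$, then $E\phi''=\operatorname{Cov}(\phi,\lambda-c_1\rho)$ for every $c_1$. So $J\le E(\lambda-c_1\rho)^2$, with equality at $c_1=c$. This proves the formula for $J$.

*The inequality.* Put $w=2\lambda-\rho^2$ and $s=\rho^2$. By (11),

$$Ew=-I,\qquad Es=I,\qquad Ews=\tfrac13Es^2,\qquad Ew\rho=0 .$$

Let $A=Ew^2/I^2$ and $B=Es^2/I^2$. Then

$$\big(A+\tfrac53B\big)I^2=E\big(w-\tfrac53s\big)^2\ge\big(\tfrac83I\big)^2 .$$

Since $\lambda=(w+s)/2$, $Ew\rho=0$ and $E\ell=0$,

$$\tfrac12\big(A+\tfrac13B\big)I^2=Ew\lambda=Ew\ell\le\sqrt J\;I\sqrt{A-1}.$$

Lemma A.1 with $\tau=\sqrt J/I$ gives (6).

*Equality.* If equality holds, then $w-\frac53s=-\frac83I$ almost surely. This reads $\rho'=\frac13\rho^2-\frac43I$. So $y=f^{-1/3}$ satisfies $y''=\frac49Iy$ on each component of $\{f>0\}$. Such a function cannot tend to infinity at a finite point, so $f>0$ everywhere. Positivity and integrability of $f$ then force $y$ to be a multiple of $\cosh(\frac23\sqrt I\,(x-x_0))$.

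Conversely, under $f_*$ the variable $\tanh X$ has the semicircle law, with second and fourth moments $1/4$ and $1/8$. Hence $I=9/4$ and $J=E(12\tanh^2X-3)^2=9$. ∎

## Appendix B: Proofs of Propositions 3.1 and 3.2

We use standard properties of $H$. It is a metric, it does not increase under convolution, its square is jointly convex, and

$$H^2(a,b)\le\int\frac{(a-b)^2}{a+b}\le2H^2(a,b).\tag{12}$$

The number of observations needed to distinguish $a$ from $b$ with error probabilities $\alpha,\beta$ is of order $H(a,b)^{-2}$.

Limits are taken along sequences of triples $(F,\delta,\delta_1)$, with $\theta$ and $\theta_1$ fixed. Put $h=H(f,g)$. Write $a\approx b$ if, for every $\gamma>0$, the integral of $a+b$ over $\{a>e^\gamma b\}\cup\{b>e^\gamma a\}$ is $o(h^4)$. This is a translation-invariant equivalence relation.

**Lemma B.1.** *Suppose $h\to0$ and $H(g,g_1)=O(h^2)$. Then $f,g,g_1$ can be convolved with a common probability distribution so that the resulting densities $\bar f,\bar g,\bar g_1$ satisfy:*

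1. *$H(f,\bar f)=o(h)$ and $H(g,\bar g)=o(h)$;*
2. *$\bar f\approx\bar g\approx\bar g_1$;*
3. *$H(\bar g,\bar g_1)\ge(\frac43\kappa-o(1))h^2$.*

*Proof.* Since $H(f,g_1)\sim h$, the two mixtures play symmetric roles. We may therefore assume $\theta<\theta_1$ and use the notation of Appendix A.

*Step 1: the density can be smoothed at negligible cost.* We have $g+g_1\le C(Qf+Tf)$ for a constant $C$. So (9) and (12) give

$$H(Rf,f)=H(Qf,Tf)=O(h^2).$$

The triangle inequality gives $H(R^jf,f)\le jH(Rf,f)$. Now $K_t$ is a Poisson$(t)$ average of powers of $R$, so convexity gives $H^2(K_tf,f)=O((t^2+t)h^4)$. Take $t=h^{-1/2}$ and smooth by $K_t$. Then $H(f,\bar f)=O(h^{3/2})$. The same bound holds for both mixtures, because convolutions commute. This proves claim 1.

By (10) and the Chernoff bound for the Poisson law, for each $\gamma>0$,

$$\int\big(|U\bar f-\bar f|-\gamma\bar f\big)_+\le E\Big(\Big|\frac{\xi_1}{qt}-1\Big|-\gamma\Big)_+=o(h^4).$$

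Where $|U\bar f-\bar f|>2\gamma\bar f$, the sum $U\bar f+\bar f$ is at most $2(1+1/\gamma)$ times the integrand. Hence $U\bar f\approx\bar f$, and likewise $V\bar f\approx\bar f$. Since $T=U^{-1}$ and $S=U^{-1}V$, the densities $\bar f$, $S\bar f$, $S^{-1}\bar f$ and $T\bar f$ are all equivalent.

Letting $\gamma\to0$ slowly, we obtain sets $\mathcal G\subset\{\bar f>0\}$ with two properties. On $\mathcal G$, the ratios of these four densities tend uniformly to 1. Off $\mathcal G$, their total mass is $o(h^4)$. This proves claim 2.

Put $\eta=H(\bar f,S\bar f)$ and $\varepsilon=H(Q\bar f,T\bar f)=O(h^2)$. Use the formula $H^2(a,b)=\int(a-b)^2/(\sqrt a+\sqrt b)^2$. For each pair of densities below, the denominator is $(4+o(1))\bar f$ on $\mathcal G$. Hence

$$h\sim H(\bar f,\bar g)\sim\theta\eta,\qquad H(\bar g,\bar g_1)=\theta_1\varepsilon+o(\eta^2).$$

By (9), claim 3 follows once we show

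$$\liminf\ \varepsilon/\eta^2\ge\tfrac43\,pq.\tag{13}$$

*Step 2: an energy that translation preserves and mixing lowers.* Put $u=\sqrt{\bar f}$, $v=\sqrt{Q\bar f}$ and $L=2-S-S^{-1}$. The operator $L$ is nonnegative on $L^2$ and commutes with $T$, and $\langle u,Lu\rangle=\eta^2$. Define

$$\mathcal D=\langle u,Lu\rangle-\langle v,Lv\rangle .$$

Write $v=Tu+e$, so that $\|e\|=\varepsilon$ and $\langle e,Tu\rangle=-\varepsilon^2/2$. Expanding, and dropping $\langle e,Le\rangle\ge0$, gives

$$\mathcal D\le-2\langle e,(L-\eta^2)Tu\rangle+\eta^2\varepsilon^2\le2\varepsilon\sqrt{\|Lu\|^2-\eta^4}+\eta^2\varepsilon^2.\tag{14}$$

On $\mathcal G$ define

$$x=\frac{Su}u-1,\qquad y=\frac{S^{-1}u}u-1,\qquad w=x+y,\qquad s=-xy.$$

All four functions tend uniformly to zero. Let $E_*$ denote integration against $\bar f$ over $\mathcal G$. Define $A$ and $B$ by $E_*w^2=A\eta^4$ and $E_*s^2=B\eta^4$.

On $\mathcal G$ we have $Lu=-uw$ and $2s=x^2+y^2-w^2$. Both $E_*x^2$ and $E_*y^2$ equal $\eta^2+o(\eta^4)$. Therefore, up to errors $o(\eta^4)$,

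$$E_*w=-\eta^2,\qquad E_*s=\eta^2-\tfrac12A\eta^4,\qquad\|Lu\|^2=A\eta^4.\tag{15}$$

*Step 3: a discrete form of (11).* Let $\Psi(a,b)=(a-b)^3/(a+b)$ for $a,b\ge0$, with $\Psi(0,0)=0$. This function is antisymmetric and satisfies $|\Psi|\le a^2+b^2$. Translation invariance of the integral gives

$$\int\big[\Psi(Su,u)+\Psi(S^{-1}u,u)\big]=0 .$$

On $\mathcal G$, the integrand divided by $\bar f$ is

$$\frac{x^3}{2+x}+\frac{y^3}{2+y}=\frac{6ws-2s^2+2w^3-w^2s}{4+2w-s}=\frac{3ws-s^2}2+o(1)(w^2+s^2).$$

Consequently

$$E_*ws=\big(\tfrac13B+o(1+A+B)\big)\eta^4.\tag{16}$$

*Step 4: the loss of energy.* Put $M_1=v\,S^{-1}v$ and $M_2=qu\,S^{-1}u+pu\,Su$. Then $\mathcal D=2\int(M_1-M_2)$. Lagrange's identity gives

$$M_1^2-M_2^2=pq\,(Su\cdot S^{-1}u-u^2)^2\ge0.$$

On $\mathcal G$ this equals $pq\,u^4(w-s)^2$, while $M_1+M_2=(2+o(1))u^2$. Together with (16), this yields

$$\mathcal D\ge(pq-o(1))\,E_*(w-s)^2=pq\big(A+\tfrac13B+o(1+A+B)\big)\eta^4.\tag{17}$$

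Since $\varepsilon=O(\eta^2)$, comparing (14) with (17) shows that $A+B=O(1+\sqrt A)$. So $A$ and $B$ are bounded. Take any subsequence along which $A$, $B$ and $\tau=\varepsilon/(pq\eta^2)$ converge, and denote the limits by the same letters.

Since $\|Lu\|\ge\eta^2$, we have $A\ge1$. Relations (14), (15) and (17) give $A+\frac13B\le2\tau\sqrt{A-1}$. The inequality $E_*(w-\frac53s)^2\ge[E_*(w-\frac53s)]^2$, with (15) and (16), gives $A+\frac53B\ge\frac{64}9$. Lemma A.1 now gives $\tau\ge4/3$, which is (13). ∎

**Proof of Proposition 3.1.** Along any sequence with $h\to0$ on which $H(g,g_1)/h^2$ is bounded, Lemma B.1 gives

$$H(g,g_1)\ge H(\bar g,\bar g_1)\ge\big(\tfrac43\kappa-o(1)\big)h^2 .$$

This proves the lower bound.

For the upper bound take $f=f_*$ and $\theta_1\delta_1=\theta\delta=\Delta\to0$. Every ratio $f^{(j)}/f$ is bounded, so uniformly on the line

$$g-f=-\Delta f'+O(\delta^2)f,\qquad g-g_1=\pm\tfrac12\kappa\Delta^2f''+O(\delta^3)f.\tag{18}$$

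Thus $h^2\sim\Delta^2I/4$ and $H(g,g_1)\sim\kappa\Delta^2\sqrt J/4$. Finally, $\sqrt J/I=4/3$. ∎

To turn distances into sample sizes we use a standard normal approximation.

**Lemma B.2.** *Let two independent samples of size $n\to\infty$ have densities $a$ and $b$, which may depend on $n$. Put $\phi=(b-a)/(b+a)$. Suppose $2nH^2(a,b)\to\sigma^2\in(0,\infty)$, and $n\int_{|\phi|>\gamma}(a+b)\to0$ for every $\gamma>0$. Then:*

1. *there is a test that has level $\alpha$ whenever the two samples have a common law, and whose power tends to $\Phi(\sigma-z_\alpha)$;*
2. *no test that has level $\alpha$ under the common density $(a+b)/2$ has larger limiting power.*

*Proof.* The hypotheses give $n\int\phi^2(a+b)\to\sigma^2$. Put $d_i=\phi(Y_i)-\phi(X_i)$. Under a common law the $d_i$ are symmetric, so the one-sided sign-flip test based on $\sum d_i$ has level $\alpha$.

Under $(a,b)$ we have $\max|d_i|\overset p\to0$ and $\sum d_i^2\overset p\to\sigma^2$. By Lindeberg's theorem, $\sum d_i\to N(\sigma^2,\sigma^2)$ and the sign-flip distribution tends in probability to $N(0,\sigma^2)$. This proves claim 1.

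Under the common density $(a+b)/2$, the likelihood ratio is $\prod(1-\phi(X_i))(1+\phi(Y_i))$. The terms $\phi(X_i)$ and $\phi(Y_i)$ are centered, satisfy Lindeberg's condition, and have total variance tending to $\sigma^2$. So the log likelihood ratio tends to $N(-\sigma^2/2,\sigma^2)$. The Neyman–Pearson lemma and Le Cam's third lemma$^{14}$ give claim 2. ∎

**Proof of Proposition 3.2.** Every no-effect rival is at distance at least $h/2$ from the truth in one group. The rival $(F,F)$ is at distance $h$ in one group and $0$ in the other. Hence $n_0\asymp h^{-2}$.

*Upper bound.* Fix $\gamma>0$ and let

$$n=\Big\lceil(1+\gamma)\frac{9n_0^2}{8\kappa^2\zeta^2}\Big\rceil\asymp h^{-4}.$$

Suppose that, along a sequence with $n_0\to\infty$, this $n$ fails to exclude some rival $(F_1,\theta_1,\delta_1)$. Form $g_1$ from the true $F$ and the rival's $(\theta_1,\delta_1)$. The rival's treatment density is within $H(f,f_1)$ of $g_1$. So in one of the groups the rival is at distance at least $H(g,g_1)/2$ from the truth. Since it is not excluded, $H(g,g_1)=O(n^{-1/2})=O(h^2)$, and Lemma B.1 applies.

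Pass to a subsequence along which $2n_0h^2\to\sigma_0^2$ and $2nH^2(\bar g,\bar g_1)\to\sigma_1^2$. Both limits are positive and finite.

With $n_0$ patients per group, replacing $(f,g)$ by $(\bar f,\bar g)$ changes the law of the data by $o(1)$ in total variation, by claim 1 of Lemma B.1. By definition, $n_0$ excludes the no-effect rival with density $(\bar f+\bar g)/2$. Claim 2 of Lemma B.2 therefore gives $\sigma_0\ge\zeta$. Claim 3 of Lemma B.1 then gives

$$\sigma_1^2\ge2(1+\gamma)\cdot\frac{9}{8\kappa^2\zeta^2}\cdot\frac{\sigma_0^4}{4}\cdot\frac{16\kappa^2}{9}\ge(1+\gamma)\zeta^2 .$$

Now take $n$ patients per group. Add an independent copy of the smoothing variable of Lemma B.1 to every response. Also add $\delta_1$ to each control response, independently with probability $\theta_1$. Under the rival, the two modified samples have a common law. Under the truth, they have densities $\bar g_1\approx\bar g$. Claim 1 of Lemma B.2 gives a level-$\alpha$ test with limiting power $\Phi(\sigma_1-z_\alpha)>1-\beta$. This contradicts the choice of the rival.

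*Sharpness.* Take $f=f_*$ and the parameters used in (18). Claim 1 of Lemma B.2 gives $n_0\le(1+o(1))\zeta^2/(2h^2)$.

Put $e=g-g_1$. For small $\delta$, the function $f_1=f+e/2$ is a density. By (18), the rival $(F_1,\theta_1,\delta_1)$ has treatment density $g-e/2+O(\delta^3)f$. Its likelihood ratio with respect to the truth is a product of independent factors that have mean one and tend uniformly to one. Their total variance is asymptotic to $\frac n2\int e^2/f\sim2nH^2(g,g_1)$. The argument for claim 2 of Lemma B.2 gives

$$n_1\ge(1-o(1))\frac{\zeta^2}{2H^2(g,g_1)}.$$

Since $H(g,g_1)\sim\frac43\kappa h^2$, we obtain $\liminf n_1/n_0^2\ge9/(8\kappa^2\zeta^2)$. ∎

## Appendix C: Proofs of Propositions 4.1, 5.1 and 5.2

**Proof of Propositions 4.1 and 5.1.** Every $\phi\in C_b^2$ is a bounded pointwise limit, together with its first two derivatives, of polynomials in $\tanh$. To see this, cut $\phi$ off smoothly, write the result as a $C^2[-1,1]$ function of $\tanh x$, and apply the Weierstrass theorem. Correcting the constraints as in Appendix A, we conclude that the infimum in (5) may be taken over such polynomials.

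Let $\Gamma,\Sigma,\Omega$ be the population versions of the matrices in Section 4, keeping the term $k^{-1}$ in $\Sigma$. By the same approximation, $\Gamma$ has rank two for large $k$. Put $W=\Omega\Gamma^\top\Sigma^{-1}$ and $(\phi_1,\phi_2)^\top=W\psi$. The Gauss–Markov theorem gives

$$\Omega_{ii}=\min\big\{\operatorname{Var}c^\top\psi(X)+|c|^2/k:\ \Gamma^\top c=\mathbf e_i\big\},$$

where $\mathbf e_1,\mathbf e_2$ are the unit vectors of $\mathbb R^2$. The minimum is attained at the $i$th row of $W$. These minima are nonincreasing in $k$, so $\Omega$ is bounded, and

$$\frac4J\le\operatorname{Var}\phi_2(X)\le\Omega_{22}\to\frac4J,\qquad\Omega_{22}\ge\frac1{k\|\Gamma\|^2}.\tag{19}$$

Below, $C$ is a constant that may change from line to line. The vector $\psi$ and its first three derivatives are uniformly $O(k^C)$, and $\|\Sigma^{-1}\|,\|\hat\Sigma^{-1}\|\le k$. By Chebyshev's inequality, $\hat\Gamma$ and $\hat\Sigma$ differ from their population versions by $O_p(k^CN^{-1/2})$. The same then holds for $\hat\Omega$ and for $\hat W=\hat\Omega\hat\Gamma^\top\hat\Sigma^{-1}$. In particular, $\hat\Omega_{22}/\Omega_{22}\overset p\to1$.

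Put $Z=\bar\psi_Y-\bar\psi_X$. Taylor's theorem gives $EZ=\Gamma(\Delta,\Lambda)^\top+O(k^C\delta^3)$. Since $\hat W\hat\Gamma$ is the identity, (7) gives

$$(\tilde\Delta-\Delta,\ \tilde\Lambda-\Lambda)^\top=\hat W\big(Z-\hat\Gamma(\Delta,\Lambda)^\top\big)=W(Z-EZ)+O_p(k^CN^{-3/5}).$$

Also $\operatorname{Var}\phi_i(Y)=\operatorname{Var}\phi_i(X)+O(k^C\delta)$. Hence $\tilde\Delta-\Delta=O_p(N^{-1/2})$ and $\tilde\Delta/\Delta\overset p\to1$.

By (19), the statistic $(\nu/\Omega_{22})^{1/2}(\tilde\Lambda-\Lambda)$ is, up to $o_p(1)$, a sum of independent centered terms that are uniformly $o(1)$. The variance of this sum is at most $1+o(1)$, and it tends to 1 if $J<\infty$. By Lindeberg's theorem, every subsequential limit law is centered normal with variance at most 1. The limit is standard normal if $J<\infty$.

Finally, $\Lambda=\Delta^2/\theta=\delta\Delta$. Therefore both

$$\tilde\Delta^2\Big(\frac1{\tilde\theta}-\frac1\theta\Big)=\tilde\Lambda-\frac{\tilde\Delta^2}\theta\qquad\text{and}\qquad\tilde\Delta(\tilde\delta-\delta)=\tilde\Lambda-\delta\tilde\Delta$$

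equal $\tilde\Lambda-\Lambda+O_p(\delta N^{-1/2})$. By (19), this error is negligible even after division by $(\Omega_{22}/\nu)^{1/2}$. Both propositions follow. ∎

**Proof of Proposition 5.2.** Massart's inequality$^{15}$ states that $P(\|F_m-F\|_\infty>t)\le2e^{-2mt^2}$. So with probability at least $1-\alpha$,

$$\|F_m-F\|_\infty+\|G_n-G\|_\infty\le r.$$

On this event the true pair $(\theta,\delta)$ is accepted.

Now suppose that $\vartheta<\vartheta_1$ are both accepted. Their fitted mixtures are within $2r$ of each other, and each is at distance at least $D-r$ from $F_m$. Proposition 2.1, applied to the cdf $F_m$, gives $(1/\vartheta-1/\vartheta_1)(D-r)^2\le8r$. ∎
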